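# A bound state beyond the Bethe ansatz in the replica spectrum of regularized one-dimensional directed polymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica solution of the one-dimensional directed polymer rests on the fact that $N$ bosons with attractive $\delta$-interactions have exactly one bound state. We study whether this survives a regularization at distance $\epsilon$, for fixed $N\ge3$ and sufficiently small $\epsilon$. On the lattice, at zero total quasi-momentum, there are exactly two levels below the continuum. For a bounded, even, compactly supported correlator of unit integral, there is exactly one if its second moment is positive, and exactly two if it is negative. The extra level has binding energy $\frac{N-1}{2N}\binom N3^2\gamma^2\epsilon^4(1+o(1))$, with $\gamma$ explicit. A weak short-range three-body attraction added to the $\delta$-model creates this level for every $N\ge3$, contrary to a prediction that it does so only for $N=3$ and $N\ge39$.

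**Contents**

- I. Introduction
- II. Quantum bosons in the ordered sector
- III. Replica spectrum and the replica partition function
- IV. Conclusions
- Appendix A: Bosons with $\delta$-interactions
- Appendix B: Bosons with finite-range interactions
- Appendix C: Bosons on the lattice

## I. Introduction

The partition function of a directed polymer in a Gaussian random potential obeys the Itô equation
$$\partial_tZ=\tfrac12\partial_x^2Z-VZ,\qquad \overline{V(x,t)V(x',t')}=\delta(t-t')\,v_\epsilon(x-x').$$
For $v_\epsilon=\delta$, the averages $\overline{Z(t,x_1)\cdots Z(t,x_N)}$ evolve with the boson Hamiltonian
$$H_N^0=-\tfrac12\Delta-\sum_{a<b}\delta(x_a-x_b).$$
With the center of mass removed, its ground state and energy are [1,2]
$$\Phi=\exp\Big(-\tfrac12\sum_{a<b}|x_a-x_b|\Big),\qquad E_N=-\frac{N^3-N}{24}.\tag{1}$$

Dotsenko [3] and Calabrese, Le Doussal and Rosso [4] obtained the Tracy–Widom law for the free energy by summing over all eigenstates of $H_N^0$. These states are built from clusters, and there is *one* cluster of each size. Completeness of this list is assumed in [3] and proved in [5,6]. Ref. [3] also regards the continuum model as a stand-in for a lattice model. We ask whether the list of clusters remains complete once the regularization is kept.

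Norm resolvent convergence to $H_N^0$, known for rescaled pair potentials [7], does not settle this. The operator $H^0_N$ has a resonance exactly at the edge $E_{N-1}$ of its continuum, and a small perturbation may or may not turn such a resonance into a bound state [8].

Three particles have been studied in detail. A zero-range three-body attraction produces an excited trimer [9,10], and a finite range generates an effective three-body force [11]. On the lattice an excited trimer was found numerically at strong coupling, and was reported to disappear at a finite coupling [12].

For general $N$, Nishida [9] concluded from first-order perturbation theory that an infinitesimal three-body attraction binds an excited state only for $N=3$ and $N\ge39$. Tanaka and Nishida [13] have recently returned to two-cluster scattering, starting from the finite-volume Bethe equations. Calculations of that kind may overlap with our first-order identity (6). We know of no earlier proof of the number of bound states for general $N$. The classical counterpart of the extra level is the internal mode of a perturbed soliton [14].

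We consider two regularizations. Both act on symmetric functions that are invariant under simultaneous translation of all particles.

**(F) Finite range.** Let $v$ be bounded, even and compactly supported with $\int v=1$, or let $v=\delta$. Put $v_\epsilon(x)=\epsilon^{-1}v(x/\epsilon)$. Let $W$ be a bounded, symmetric, translation-invariant function of three variables that vanishes when their diameter is large. Define
$$H_N^\epsilon=-\tfrac12\Delta-\sum_{a<b}v_\epsilon(x_a-x_b)+\sum_{a<b<c}W\Big(\frac{x_a}\epsilon,\frac{x_b}\epsilon,\frac{x_c}\epsilon\Big),$$
$$\gamma=\frac14\int x^2v(x)\,dx+\int_0^\infty\!\!\int_0^\infty W(0,p,p+p')\,dp\,dp'.\tag{2}$$
Gaussian disorder corresponds to $W=0$ and positive definite $v$.

**(L) Lattice.** Let $x_a\in\epsilon\mathbb Z$, and let $\Delta_a$ be the second difference quotient in $x_a$. Define
$$H_N^\epsilon=-\tfrac12\sum_a\Delta_a-\frac1\epsilon\sum_{a<b}1_{\{x_a=x_b\}},\qquad\gamma=-\frac1{12}.\tag{3}$$
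This is the replica Hamiltonian for independent white noises on the sites. It is also the attractive Bose–Hubbard model with interaction-to-hopping ratio $2\epsilon$.

**Theorem.** *Fix $N\ge3$ and a model (F) or (L) with $\gamma\neq0$. Let $\Sigma$ be the lowest energy of $H^\epsilon_{N-1}$. For all sufficiently small $\epsilon$, the essential spectrum of $H_N^\epsilon$ begins at $\Sigma$, and the following holds, counting multiplicity.*

*(i) If $\gamma>0$, there is exactly one eigenvalue below $\Sigma$.*

*(ii) If $\gamma<0$, there are exactly two. The upper one, $E'$, satisfies*
$$\Sigma-E'=\frac{N-1}{2N}\binom N3^2\gamma^2\epsilon^4\,(1+o(1)),\qquad\epsilon\to0.\tag{4}$$

Thus an arbitrarily fine lattice carries a cluster that the Bethe list does not contain. So does Gaussian disorder with $v=p*p$, where $p(x)=(\frac32-3x^2)1_{\{|x|<1\}}$ and $\gamma=-1/10$. Every nonnegative bounded $v$ with $W=0$ falls under (i). The choice $v=\delta$ with $W\le0$, $W\ne0$ falls under (ii), including for $4\le N\le38$.

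Section II states three lemmas, and Section III deduces the theorem from them. The lemmas are proved in the Appendices. Appendix C also shows that for three particles on the lattice the second level is present at every coupling.

## II. Quantum bosons in the ordered sector

Put $n=N-1$ and $\mu=n/N$. We work in the sector $\mathcal C=\{x_1\le\dots\le x_N\}$, with coordinates $z_j=x_{j+1}-x_j$, measure $dz$, and $|z|=\sum z_j$. The gradient $\nabla$ refers to $x$, and $\partial=\sum_j\partial/\partial z_j$. The norms of $L^2$ and $H^1$ are $\|\cdot\|$ and $\|\cdot\|_1$.

Functions are real, and the constants $c,C>0$ do not depend on $\epsilon$. A function is *localized* if it and each of its derivatives are $O(e^{-c|z|})$.

The form of $H_N^0$, and the same form measured from the threshold, are
$$h_0(f,u)=\tfrac12\int_{\mathcal C}\big[\nabla f\cdot\nabla u+\partial(fu)\big],\qquad q_0(f,u)=h_0(f,u)-E_n\langle f,u\rangle .$$
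We use completeness of the Bethe states ([5]; [6], Theorem 2) in the following form.

**Fact.** *For every $N\ge2$, the spectrum of $H_N^0$ on $\Phi^\perp$ is absolutely continuous and contained in $[E_{N-1},\infty)$.*

There are two channels, in which either the last or the first particle is far from the rest. Their internal coordinates and particle–cluster distances are
$$\xi_+=(z_1,\dots,z_{n-1}),\quad Y_+=\frac1n\sum_jjz_j;\qquad\xi_-=(z_2,\dots,z_n),\quad Y_-=\frac1n\sum_j(N-j)z_j .$$
We have $|\nabla Y_\pm|^2=1/\mu$, and $\nabla Y_\pm$ is orthogonal to the gradient of any function of $\xi_\pm$. We write $f_\pm=f(\xi_\pm)$. The normalized cluster state is
$$\varphi(\xi)=\prod_{j=1}^{n-1}\sqrt{r_j}\,e^{-r_j\xi_j/2},\qquad r_j=j(n-j).$$

Fix a smooth nondecreasing $\theta$, equal to $0$ below $1$ and to $1$ above $2$. Put
$$\chi_+=\theta(z_n-|\xi_+|),\qquad\chi_-=\theta(z_1-|\xi_-|),\qquad\zeta=\theta(R+2-Y_+)\,\theta(R+2-Y_-).$$
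The supports of $\chi_\pm$ are disjoint, and $(1-\chi_\pm)\varphi_\pm$ is localized. Finally, let
$$\langle F\rangle_3=\sum_{j=1}^{n-1}\int_{z_j=z_{j+1}=0}F,\qquad A=\sum_{j=1}^{n-2}r_jr_{j+1}.\tag{5}$$

**Lemma 1** (Appendix A1–A2). *There is a smooth $\psi$ with $q_0(\psi,u)=0$ for all compactly supported $u\in H^1$. The function $\psi-\varphi_+-\varphi_-$ is localized, $\psi(0)\ne0$, and*
$$\langle\zeta\psi^2\rangle_3-A\int\zeta\psi^2=\binom N3+O(e^{-cR}).\tag{6}$$

The commutator of $h_0$ with a multiplier $g$ is
$$\Gamma^0_g(f,u)=h_0(gf,u)-h_0(f,gu)=\tfrac12\int\nabla g\cdot(f\nabla u-u\nabla f).$$
Suppose that $u$ has uniformly bounded local $H^1$ norms. Suppose also that where $\chi_\pm=1$, at distance at least $1$ from the set $\chi_\pm\ne1$, it is a function of $\xi_\pm$ plus a localized term. Then
$$\Gamma^0_\zeta(\psi,u)=O(e^{-cR}).\tag{7}$$
Indeed, on the support of $\nabla\zeta$, both $\psi$ and $\nabla\psi$ are $O(e^{-cR})$ unless $|\xi_\pm|\le R/10$ for one sign. In that region $\zeta$ depends only on $Y_\pm$, and the gradients are orthogonal up to $O(e^{-cR})$.

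For a pair $a=(a_+,a_-)$ of functions on $[0,\infty)$, define
$$Ja=\sum_\pm\chi_\pm\,a_\pm(Y_\pm)\,\varphi_\pm,\qquad(Pu)_\pm(Y)=\int_{Y_\pm=Y}\chi_\pm\varphi_\pm u\,d\xi_\pm .$$
Both maps are bounded in $H^1$. Also $\|Pu\|\le\|u\|$ and $Pu(0)=0$. Moreover $PJa=\nu a$, where $0\le\nu\le1$ and $1-\nu$ decays exponentially with its derivatives. It follows that
$$\mathcal E=\{Ja+w:\ a'\in L^2,\ w\in H^1\},\qquad\|u\|_{\mathcal E}^2=\|(Pu)'\|^2+\|u-JPu\|_1^2$$
is a Hilbert space, and $\|Ja+w\|_{\mathcal E}\le C(|a(0)|+\|a'\|+\|w\|_1)$.

Compactly supported functions are dense in $\mathcal E$, because a constant $a$ can be cut off with $\|a'\|$ arbitrarily small. For a sufficiently small fixed $\sigma>0$ we put $\|u\|_-=\|e^{-\sigma|z|}u\|_1$, so that $\|u\|_-\le C\|u\|_{\mathcal E}$.

**Lemma 2** (Appendix A3). *The form $q_0$ extends boundedly to $\mathcal E$. There is a $q_0$-orthogonal decomposition $\mathcal E=\mathbb R\Phi\oplus\mathbb R\psi\oplus\mathcal M$, with $\mathcal M$ closed, such that*
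$$q_0(\Phi)<0,\qquad q_0(\psi,\cdot)=0,\qquad q_0(\eta)\ge c\|\eta\|_{\mathcal E}^2\quad(\eta\in\mathcal M).$$
*If $\eta_i\in\mathcal M$ is a bounded sequence and $R_i\to\infty$, then*
$$q_0(\eta_i)\ge\frac1{2\mu}\int_{R_i}^\infty|(P\eta_i)'|^2-o(1).\tag{8}$$

Each regularized problem will be written as a pair of local forms, an energy $h$ and a squared norm $m$, on a subspace $\mathcal V\subset H^1(\mathcal C)$.

- In case (F), $\mathcal V=H^1$. Energies are rescaled by a factor $1+O(\epsilon)$, which does not affect the theorem.
- In case (L), $\mathcal V$ consists of piecewise linear interpolants of lattice functions. Whenever a function is used as a lattice function, its interpolant is understood.

Write $f^\sharp=|f|+|\nabla f|$. Let $[g](z)$ be the supremum of $|\nabla g|+|\nabla^2g|$ over the points of $\mathcal C$ within distance $1$ of $z$.

**Lemma 3** (Appendices B and C). *Both models have the following properties. (P1) and (P2) hold for any number of particles.*

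**(P1)** $|h(u)-h_0(u)|+|m(u)-\|u\|^2|\le C\epsilon\|u\|_1^2$.

**(P2)** *For smooth $g$ we have $m(gf,u)=m(f,gu)$, and $\Gamma_g(f,u)=h(gf,u)-h(f,gu)$ satisfies*
$$|\Gamma_g(f,u)-\Gamma^0_g(f,u)|\le C\epsilon\!\int[g]f^\sharp u^\sharp,\qquad\Big|\Gamma_g(f,gf)-\tfrac12\!\int f^2|\nabla g|^2\Big|\le C\epsilon\!\int[g]^2(f^\sharp)^2 .$$

**(P3)** *There are smooth functions $\tilde\varphi,\tilde\psi$, a number $\tilde E=E_n+O(\epsilon^2)$, and a bilinear form $K$ such that*
$$h(f,u)-\tilde E\,m(f,u)=K(f,u)$$
*in three cases: $f=\tilde\psi$; $f=\tilde\varphi$ in the $n$-particle problem; and $f=\tilde\varphi_\pm$ with $u$ containing a factor $\chi_\pm$. The functions $\tilde\varphi$ and $\tilde\psi-\tilde\varphi_+-\tilde\varphi_-$ differ from their versions without tildes by $\epsilon^2$ times uniformly localized functions. With $Q$ running over the cubes of side $4$ centered at integer points,*
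$$\epsilon^{-3/2}|K(f,u)|+|m(f,u)|\le C\sum_Q\|f\|_{C^2(Q)}\|u\|_{H^1(Q\cap\mathcal C)} .$$

**(P4)** *For $R=\ln^2\epsilon$,*
$$K(\tilde\varphi,\tilde\varphi)=\gamma\epsilon^2A+O(\epsilon^3),\qquad K(\tilde\psi,\zeta\tilde\psi)=\gamma\epsilon^2\langle\zeta\psi^2\rangle_3+O(R^n\epsilon^3).$$

## III. Replica spectrum and the replica partition function

Put $q=h-\Sigma m$ and $B=\gamma\binom N3$.

**The cluster.** In this step the forms are those of $n$ particles. By the Fact, (P1) and the min–max principle, $\Sigma=E_n+O(\epsilon)$ is a simple isolated eigenvalue, and
$$q(u)\ge c\|u\|_1^2-C\langle\varphi,u\rangle^2.\tag{9}$$
We can therefore normalize the ground state as $\varphi^\epsilon=\tilde\varphi+d$ with $\langle\varphi,d\rangle=0$.

Put $\omega=\Sigma-\tilde E$ and $K'=K-\omega m$. Then $q(d,u)=-K'(\tilde\varphi,u)$. The choices $u=d$ and $u=\varphi^\epsilon$ give
$$\|d\|_1\le C(\epsilon^{3/2}+|\omega|),\qquad\omega\,(1+O(\epsilon))=K(\tilde\varphi,\tilde\varphi)+O(\epsilon^{3/2}\|d\|_1).$$
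Hence $\|d\|_1=O(\epsilon^{3/2})$ and $\omega=\gamma A\epsilon^2+O(\epsilon^3)$. In particular, $K'$ obeys the same bound as $K$.

Next we use Agmon's argument. Let $g=\exp(\tau|\xi|/(1+\delta|\xi|))$ with small $\tau,\delta>0$. Then $[g]\le C\tau g$, and
$$q(gd)=-K'(\tilde\varphi,g^2d)+\Gamma_g(d,gd)\le C\epsilon^{3/2}\|gd\|_1+C\tau^2\|gd\|_1^2 .$$
Also $|\langle\varphi,gd\rangle|\le C\|d\|$. Fix $\tau$ small, apply (9), and let $\delta\to0$. We obtain
$$\|e^{\tau|\xi|}d\|_1\le C\epsilon^{3/2},\qquad\omega=\gamma A\epsilon^2+O(\epsilon^3).\tag{10}$$

**Comparison of the forms.** We return to $N$ particles. Put
$$g_\pm=\chi_\pm a_\pm(Y_\pm),\qquad J^\epsilon a=\sum_\pm g_\pm\varphi^\epsilon_\pm,\qquad\|a\|_*=|a(0)|+\|a'\|_{H^2}.$$
On the support of $\chi_\pm$ the outer particle does not interact, so $\varphi^\epsilon_\pm$ solves the equation there with energy $\Sigma$. Thus
$$q(J^\epsilon a,u)=\sum_\pm\Gamma_{g_\pm}(\varphi_\pm^\epsilon,u).\tag{11}$$
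Let $\mathbf 1=(1,1)$. By (11), $q$ extends to $\mathcal V^+=\mathcal V+\mathbb RJ^\epsilon\mathbf 1$: replace $\mathbf1$ by $e^{-\kappa Y}\mathbf1$ and let $\kappa\to0$.

The support of $\nabla\chi_\pm$ is a slab of bounded width on which $Y_\pm\le C(1+|\xi_\pm|)$. Therefore every function $f(\xi)$ satisfies
$$\int[g_\pm]^2(f_\pm^\sharp)^2\le C\|a\|_*^2\,\|e^{\tau|\xi|}f\|_1^2 .$$
By (10), $\|e^{\tau|\xi|}(\varphi^\epsilon-\varphi)\|_1=O(\epsilon)$. Now expand $q(J^\epsilon a+w)$ using (11), and apply (P1) and (P2) to the three terms. For $w\in\mathcal V$ and $a\in H^3+\mathbb R\mathbf1$ this gives
$$|q(J^\epsilon a+w)-q_0(Ja+w)|\le C\epsilon\,(\|a\|_*^2+\|w\|_1^2).\tag{12}$$
We also have $\|(J^\epsilon-J)a\|_1\le C\epsilon\|a\|_{H^3}$. On the lattice this includes the usual interpolation error on each simplex.

Let $\bar Pu$ be $Pu$, extended by zero to $Y<0$ and convolved with a fixed smooth probability density supported in $[0,1]$. Then
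$$\|\bar Pu\|_{H^3}\le C\|u\|,\qquad\|\bar Pu\|_*+\|u-J\bar Pu\|_1\le C\|u\|_{\mathcal E}.$$
The map $T=1+(J^\epsilon-J)\bar P$ is $1+O(\epsilon)$ on both $L^2$ and $H^1$, and $\|TJ\mathbf1-J^\epsilon\mathbf1\|_1=O(\epsilon)$. So each $u\in\mathcal V^+$ equals $Tu^\circ$ for a unique $u^\circ\in H^1+\mathbb RJ\mathbf1$.

Apply (12) with $a=\bar Pu^\circ$ and $w=u^\circ-Ja=u-J^\epsilon a\in\mathcal V$. We get
$$|q(u)-q_0(u^\circ)|\le C\epsilon\|u^\circ\|_{\mathcal E}^2,\qquad\|u\|_-\le C\|u^\circ\|_{\mathcal E}.\tag{13}$$

**The approximate resonance.** Put $\psi^\epsilon=\tilde\psi+\sum_\pm\chi_\pm d_\pm\in\mathcal V^+$. Then $\|(\psi^\epsilon)^\circ-\psi\|_1=O(\epsilon)$. By (P3),
$$q(\psi^\epsilon,u)=K'\big(\tilde\psi,(1-\chi_+-\chi_-)u\big)+\sum_\pm\Big[K'(\tilde\psi-\tilde\varphi_\pm,\chi_\pm u)+\Gamma_{\chi_\pm}(d_\pm,u)\Big].$$
In each $K'$ term, the first argument decays exponentially on the support of the second. Together with (10), this yields
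$$|q(\psi^\epsilon,u)|\le C\epsilon^{3/2}\|u\|_-\qquad(u\in\mathcal V^+).\tag{14}$$

Take $R=\ln^2\epsilon$. Then $\|\psi^\epsilon-\zeta\tilde\psi\|_-=O(\epsilon^{3/2})$, so
$$q(\psi^\epsilon)=q(\zeta\tilde\psi,\psi^\epsilon)+O(\epsilon^3)=K'(\tilde\psi,\zeta\psi^\epsilon)+\Gamma_\zeta(\tilde\psi,\psi^\epsilon-\tilde\psi)+O(\epsilon^3).$$
The first term equals $K'(\tilde\psi,\zeta\tilde\psi)+O(R^n\epsilon^3)$. The second is $O(R^n\epsilon^{5/2})$, by (P2), (7) and (10). Now (P4), (10) and (6) give
$$q(\psi^\epsilon)=\gamma\epsilon^2\Big[\langle\zeta\psi^2\rangle_3-A\int\zeta\psi^2\Big]+o(\epsilon^2)=(B+o(1))\,\epsilon^2.\tag{15}$$

**Counting the levels.** For small $\epsilon$ we have $\mathcal E=\mathbb R\Phi\oplus\mathbb R(\psi^\epsilon)^\circ\oplus\mathcal M$. Hence the functions $u\in\mathcal V$ of the form $u=t\psi^\epsilon+T\eta$, with $\eta\in\mathcal M$, make up a subspace $\mathcal V'$ of codimension at most one.

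We use (13)–(15), Lemma 2, and the inequality $2\epsilon^{3/2}|t|\,\|\eta\|_{\mathcal E}\le\epsilon^{5/2}t^2+\epsilon^{1/2}\|\eta\|^2_{\mathcal E}$. Uniformly on $\mathcal V'$,
$$q(u)=(B+o(1))\,\epsilon^2t^2+(1+o(1))\,q_0(\eta).\tag{16}$$
If $B>0$, then $q\ge0$ on $\mathcal V'$, so at most one level lies below $\Sigma$. In either case $q\ge0$ when $t=0$, so there are at most two. Since $q(\Phi)\le-c$, there is at least one.

Taking slowly varying $a$ with distant, disjoint supports in (11) shows that the essential spectrum begins at $\Sigma$. This proves (i).

**Existence of the second level.** Let $B<0$. Put $\kappa_0=\mu|B|\epsilon^2$ and $\lambda_0=\kappa_0^2/(2\mu)$, which is the leading term in (4).

Take $b=(e^{-\kappa_0Y}-1)\mathbf1$ and $u=\psi^\epsilon+J^\epsilon b\in\mathcal V$. We have $\|b\|_*^2=O(\kappa_0)$, $\|J^\epsilon b\|_-=O(\kappa_0)$, and
$$q_0(Jb)=\tfrac12\sum_\pm\int\varphi_\pm^2|\nabla(\chi_\pm b_\pm)|^2=\frac{\kappa_0}{2\mu}+O(\kappa_0^2).$$
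Equations (11), (12), (14) and (15) then give
$$q(u)=-\tfrac12|B|\epsilon^2(1+o(1)),\qquad m(u)=\kappa_0^{-1}(1+o(1)),$$
$$q(u,\Phi)=O(\epsilon^{3/2}),\qquad m(u,\Phi)=O(1).$$
Fix $\delta\in(0,1)$. In the basis $\Phi,u$, the form $q+(1-\delta)\lambda_0m$ has diagonal entries at most $-c$ and $-c\delta\epsilon^2$. Its off-diagonal entry is $O(\epsilon^{3/2})$. It is therefore negative definite for small $\epsilon$. So the second eigenvalue exists, and $\Sigma-E'\ge(1-\delta)\lambda_0$.

**The opposite bound.** Let $\kappa=(1+\delta)\kappa_0$ and $\lambda=\kappa^2/(2\mu)$. We claim that $q+\lambda m\ge0$ on $\mathcal V'$ for small $\epsilon$.

Suppose that this fails for some $u$ along a sequence $\epsilon\to0$. By (16) we may normalize $t=1$, and then $\|\eta\|_{\mathcal E}=O(\epsilon)$. Since $q(u)<0$, we have $\|u\|_1\le C\|u\|$. Therefore $m(u)\ge(1-C\epsilon)\|Pu^\circ\|^2$.

The function $a=\mathbf1+P\eta$ differs from $Pu^\circ$ by $O(1)$ in $L^2$. Thus
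$$\lambda m(u)\ge(1-C\epsilon)\lambda\|a\|^2-O(\epsilon^3).$$
Also $a(1/\epsilon)=\mathbf1+O(\epsilon^{1/2})$. Apply (8) to $\eta/\epsilon$, and use $\int_Y^\infty(|a'|^2+\kappa^2|a|^2)\ge\kappa|a(Y)|^2$. This gives
$$q(u)+\lambda m(u)\ge B\epsilon^2+\frac{1-C\epsilon}{2\mu}\int_{1/\epsilon}^\infty\big(|a'|^2+\kappa^2|a|^2\big)-o(\epsilon^2)\ge\delta|B|\epsilon^2-o(\epsilon^2),$$
a contradiction. Hence $\Sigma-E'\le(1+\delta)^2\lambda_0$, and the theorem is proved. ∎

**The partition function.** Let $u$ be the second eigenfunction, normalized by $\|u^\circ\|_{\mathcal E}=1$. Its equation gives $q(u,\Phi)=O(\epsilon^4)$, so by (13) the $\Phi$-component of $u^\circ$ is $O(\epsilon)$. Since $q_0(u^\circ)\le C\epsilon$, the $\mathcal M$-component is $O(\epsilon^{1/2})$. Thus, with a suitable sign, $u$ converges locally to a nonzero multiple of $\psi$.

Consider Gaussian disorder with $\gamma<0$. Let $p\ge0$ be a fixed smooth bump with sufficiently short support. Start the polymer from $Z(0,\cdot)=p$, and put $Z_p(L,y)=\int p(x-y)Z(L,x)\,dx$, with Riemann sums on the lattice.

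The moment $\int\overline{Z_p(L,y)^N}dy$ is a constant times $\langle F,e^{-LH_N^\epsilon}F\rangle$, where $F=\int\prod_ap(x_a-y)\,dy$. Since $\psi(0)\ne0$, we have $\langle F,\psi\rangle\neq0$. For fixed small $\epsilon$, with $E$ the ground state energy, the spectral theorem gives
$$\int\overline{Z_p(L,y)^N}\,dy=C_0e^{-EL}+C_1e^{-E'L}+O(e^{-\Sigma L}),\qquad C_0,C_1>0.\tag{17}$$
The second term has no counterpart in the Bethe sum. As $L\to\infty$, it dominates the contribution of the entire continuum.

## IV. Conclusions

The spectral input of the replica Bethe ansatz sits on a borderline. The number of bound states below the continuum is preserved by regularizations with $\gamma>0$, and is changed by those with $\gamma<0$, including the standard lattice. This limits the extension of the cluster sum to regularized models. It does not contradict the universality of the Tracy–Widom law itself. We have not treated $\gamma=0$, and our estimates are not uniform in $N$.

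The following observation, not used in the proof, suggests the origin of the number 39 in [9]. Both terms on the left of (6) grow linearly in $R$, and both have a constant term. Suppose that one cuts off in $z_1$ and $z_n$ and omits the constant term of the second. The coefficient $\binom N3$ is then replaced by
$$AI-\binom N3+2(N-2),\qquad I=\frac2n\sum_{j=1}^{n-1}\frac1j-\frac8{n-1},$$
where $I$ is the integral in (A.4). This expression changes sign between $N=3$ and $4$, and again between $N=38$ and $39$.

## Appendix A: Bosons with $\delta$-interactions

### 1. Threshold solutions

Put
$$\ell(y)=\tfrac12\sum_a|x_a-y|,\qquad s_j=j-\frac N2,\qquad G=\frac{n^2-1}4 .$$
The slope of $\ell$ is $s_j$ when $j$ particles lie to the left of $y$.

Let $\mathcal L=\frac12\Delta+\nabla\ln\Phi\cdot\nabla$, so that $(H_N^0-E_N)\Phi g=-\Phi\mathcal Lg$ in the weak sense. As distributions,
$$\Delta e^\ell=\Big(\frac N4+\sum_a\delta(x_a-y)\Big)e^\ell,\qquad\partial_y^2e^\ell=\Big(s_j^2+\sum_a\delta(x_a-y)\Big)e^\ell .$$
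Only pairs separated by $y$ contribute to $\nabla\ln\Phi\cdot\nabla\ell$. This product therefore equals $-\frac12j(N-j)=\frac12s_j^2-N^2/8$. Since $E_n-E_N=Nn/8$, we obtain
$$(\mathcal L+E_n-E_N)\,e^\ell=\tfrac12\partial_y^2e^\ell.\tag{A.1}$$

We integrate in $y$ using finite parts. On each unbounded interval the integrand is a polynomial times $e^{N|y|/2}$. We take the primitive of the same form and discard its value at infinity. This operation commutes with $x$-derivatives and annihilates $y$-derivatives. Hence
$$\psi=G\,(n-1)!\;\Phi\ \,\mathrm{f.p.}\!\int e^{\ell(y)}dy\tag{A.2}$$
solves the equation at energy $E_n$.

Inserting the factor $(y-\bar x)/\mu$, where $\bar x$ is the center of mass, gives a second solution $\psi_1$. Here we use that $\mathcal L(\bar xg)=\bar x\mathcal Lg$ for translation-invariant $g$.

The function $\varphi^{[l]}=(n-1)!\,\Phi e^{\ell(x_l)}$ is the cluster state of all particles except the $l$-th. It is localized for $1<l<N$. Integrating interval by interval gives
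$$\psi=\sum_{l=1}^Nc_l\,\varphi^{[l]}+c_*\,z_{N/2}\,\varphi^{[N/2]},\tag{A.3}$$
where the last term occurs only for even $N$, and $c_1=c_N=G(1/s_{N-1}-1/s_N)=1$. So $\psi-\varphi_+-\varphi_-$ is localized. At $z=0$ the finite part equals $-4/N$, so $\psi(0)\neq0$.

Since $x_N-\bar x=\mu Y_+$ and $x_1-\bar x=-\mu Y_-$, the same integration gives $\psi_1=J(Y,-Y)+w_1$ with $w_1\in\mathcal E$.

### 2. The three-body matrix element

Write $\psi^2=\varphi_+^2+\varphi_-^2+\Omega$, where $\Omega$ is localized. We compute the contribution of each part to (6).

Under $\varphi^2$, the variables $\xi_j$ are independent exponentials with rates $r_j$. Up to exponentially small errors, integrating $\zeta$ over $z_n$ gives $R'-\sum_{j<n}j\xi_j/n$, with $R'$ independent of $\xi$. The terms containing $R'$ cancel in (6). The contribution of $\varphi_+^2$ is therefore
$$\sum_{j=1}^{n-2}r_jr_{j+1}\Big(\frac j{nr_j}+\frac{j+1}{nr_{j+1}}\Big)+r_{n-1}=\frac2n\sum_jjr_j=\binom N3 .$$
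The term $r_{n-1}$ comes from the face $z_{n-1}=z_n=0$. The contribution of $\varphi_-^2$ is the same.

It remains to prove $\sum_jI_j-AI=-\binom N3$, where
$$I=\int\Omega,\qquad I_j=\int_{z_j=z_{j+1}=0}\Omega.\tag{A.4}$$
For $0\le j\le n-1$, define the following functions of $z_1,\dots,z_j$:
$$\Lambda_j=G\ \mathrm{f.p.}\!\int_{-\infty}^{x_{j+1}}e^{\ell(y)-\ell(x_{j+1})}dy,\qquad\Theta_j=e^{-\sum_{i\le j}s_iz_i}.$$
They satisfy
$$\Lambda_0=-\frac{n-1}2,\qquad\Lambda_j\big|_{z_j=0}=\Lambda_{j-1},\qquad\frac{\partial\Lambda_j}{\partial z_j}=G-s_j\Lambda_j .$$

Average over independent exponentials $z_i$ with rates $r_i$, and put
$$p_j=\mathbb E\Lambda_j,\qquad G+t_j=\mathbb E(\Lambda_j^2-\Theta_j^2).$$
These averages converge. Indeed, for $j\ge1$, $\Lambda_j-\Theta_j$ is a combination of the $\Theta_j/\Theta_i$ with $1\le i\le j$ and at most linear coefficients. Also $r_i+s_i>0$, and $r_i+2s_i=r_{i-1}$ is positive for $i\ge2$.

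Integration by parts gives $r_j\,\mathbb E(F-F|_{z_j=0})=\mathbb E\,\partial F/\partial z_j$. For $F=\Lambda_j$ this reads $(r_j+s_j)p_j-r_jp_{j-1}=G$, whose solution is $p_j=s_j+1$. For $F=\Lambda_j^2-\Theta_j^2$ it then reads
$$r_{j-1}t_j-r_jt_{j-1}=2G\qquad(1\le j\le n-1,\ r_0=0).\tag{A.5}$$

Split the integral (A.2) at $x_{j+1}$, with $1\le j\le n-1$. Using bars for the reflected quantities, we have
$$\psi=\varphi^{[j+1]}(\Lambda_j+\bar\Lambda_{n-j}),\qquad\varphi_-=\varphi^{[j+1]}\Theta_j,\qquad\varphi_+=\varphi^{[j+1]}\bar\Theta_{n-j}.$$
The function $r_j(\varphi^{[j+1]})^2$ is the product of the exponential densities on the two sides. Moreover $p_jp_{n-j}=p_{j-1}p_{n-j-1}=r_j-G$. Hence
$$r_jI=2r_j+t_j+t_{n-j},\qquad I_j=r_j\,(2r_j+t_{j-1}+t_{n-j-1}).$$

Let $X=\sum_{j=1}^{n-1}r_jt_{j-1}$. Then $\sum_jI_j=2\sum_jr_j^2+2X$. Multiply the first identity by $r_{j-1}$ and sum over $j$. By (A.5), including its case $r_1t_0=-2G$,
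$$AI=2\sum_jr_{j-1}r_j+\big[X+2G(n-1)\big]+\big[X+2G\big].$$
Therefore
$$\sum_jI_j-AI=\sum_{j=1}^n(r_j-r_{j-1})^2-2Gn=n(n^2-1)\Big(\frac13-\frac12\Big)=-\binom N3 .$$
This proves Lemma 1.

### 3. Coercivity

Separation of the variables $\xi_\pm$ and $Y_\pm$ gives
$$q_0(Ja,u)=\frac1{2\mu}\int a'\cdot(Pu)'\,dY+\mathcal R(a,u),\qquad\mathcal R(a,u)=\sum_\pm\Gamma^0_{\chi_\pm}(a_\pm\varphi_\pm,u).\tag{A.6}$$
Because $\varphi_\pm\nabla\chi_\pm$ is localized, $|\mathcal R(a,u)|\le C\|e^{-\sigma Y}a\|_1\|u\|_-$.

For $a=Pu$ and $w=u-Ja$ we have
$$q_0(u)=q_0(w)+q_0(Ja,u+w),\qquad P(u+w)=(2-\nu)a.$$
So $q_0$ is bounded on $\mathcal E$, and $q_0(\psi,\cdot)=0$ by density.

*Weakly vanishing sequences.* Suppose that $u_i\rightharpoonup0$ in $\mathcal E$, and let $a_i,w_i$ be as above. We claim that
$$q_0(u_i)\ge\frac1{2\mu}\|a_i'\|^2+c\|w_i\|_1^2-o(1).\tag{A.7}$$
The functions $a_i,u_i,w_i$ tend to zero locally in $L^2$. Each term of $\mathcal R$ has a localized coefficient and at most one derivative on its arguments, so $\mathcal R(a_i,u_i+w_i)\to0$. Likewise $\int\nu'\,a_i\cdot a_i'\to0$. Since $2-\nu\ge1$, it remains to bound $q_0(w_i)$ from below.

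Choose a smooth partition $\sum_{l=0}^n\iota_l^2=1$ whose gradients vanish at infinity. Take $\iota_0$ compactly supported, and $\iota_l$ supported in $\{z_l\ge c(1+|z|)\}$ for $l\ge1$. The IMS localization formula gives
$$q_0(w_i)\ge\sum_{l\ge1}q_0(\iota_lw_i)-o(1).$$
On the support of $\iota_l$, the system splits into noninteracting groups of $l$ and $N-l$ particles. For $2\le l\le N-2$ we have $E_l+E_{N-l}>E_n$, so $q_0(\iota_lw_i)\ge c\|\iota_lw_i\|^2$. For $l=n$, the Fact gives
$$q_0(\iota_nw_i)\ge c\|\iota_nw_i\|^2-c\Big\|\int\varphi_+\iota_nw_i\,d\xi_+\Big\|^2_{L^2(dY)} .$$
The last norm tends to zero, because $(\iota_n-\chi_+)\varphi_+$ decays exponentially and $Pw_i=(1-\nu)a_i\to0$ in $L^2$. The case $l=1$ is the same.

Thus $q_0(w_i)\ge c\|w_i\|^2-o(1)$. Combining this with $q_0(w)\ge c\|w\|_1^2-C\|w\|^2$ proves (A.7).

*The kernel.* Let $u\in\mathcal E$ satisfy $q_0(u,\cdot)=0$, and put $a=Pu$. By (A.6), every $b$ with $b(0)=0$ and $b'\in L^2$ satisfies
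$$\Big|\int b'\cdot a'\Big|\le C\|e^{-\sigma Y}b\|_1\le C\|e^{-\sigma Y}b'\|.$$
Hence $e^{\sigma Y}a'\in L^2$, and $a_\pm$ converge exponentially to limits $\alpha_\pm$.

The functional $\mathcal R((Y,-Y),\cdot)+q_0(w_1,\cdot)$ is continuous on $\mathcal E$. On compactly supported functions it equals $q_0(\psi_1,\cdot)=0$, so it vanishes identically. Now test $u$ against $J(Y\wedge R,-(Y\wedge R))+w_1$ and let $R\to\infty$. By (A.6), $\alpha_+=\alpha_-$.

Consequently $u-\alpha_+\psi$ lies in $H^1$ and solves the equation at energy $E_n$. By the Fact it is zero. So the kernel of $q_0$ is $\mathbb R\psi$.

*End of the proof.* Let $\mathcal N=\{u\in\mathcal E:\langle\Phi,u\rangle=0\}$, which is the $q_0$-orthogonal complement of $\Phi$. It contains $\psi$, and $q_0\ge0$ on it by the Fact and density. Let $\mathcal M$ be the $\mathcal E$-orthogonal complement of $\psi$ in $\mathcal N$.

Suppose that unit vectors $u_i\in\mathcal M$ had $q_0(u_i)\to0$. By weak lower semicontinuity, any weak limit would lie in $\mathcal M\cap\ker q_0=\{0\}$. This contradicts (A.7), so $q_0$ is coercive on $\mathcal M$.

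To prove (8), pass to a subsequence with $\eta_i\rightharpoonup\eta$. Then $q_0(\eta_i)=q_0(\eta)+q_0(\eta_i-\eta)+o(1)$ with $q_0(\eta)\ge0$. Apply (A.7), and note that $\int_{R_i}^\infty|(P\eta)'|^2\to0$. This proves Lemma 2.

## Appendix B: Bosons with finite-range interactions

### 1. Removing the pair potential

We use Simon's weak-coupling theorem [15]. For $v$ as in (F) and small $\epsilon$, it gives the operator $-d^2/dx^2-v_\epsilon$ a unique negative eigenvalue $-k^2$, with $k=\frac12+O(\epsilon)$.

Write the even ground state as $f=e^{-k|x|}\phi$, with $\phi=1$ for $|x|\ge C\epsilon$. For $x>0$,
$$\phi(x)=1-\int_x^\infty\frac{1-e^{-2k(y-x)}}{2k}\,v_\epsilon(y)\phi(y)\,dy .$$
Hence $\phi=1+O(\epsilon)$. The odd function $S=-f'/(kf)$ satisfies
$$t(x):=1-S(x)=2\int_x^\infty v_\epsilon+O(\epsilon)\qquad(x>0),$$
and $t=0$ beyond $C\epsilon$. For $v=\delta$ we simply have $k=\frac12$, $\phi=1$ and $t=0$.

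Differentiating the Jastrow product $F=\prod_{a<b}f(x_a-x_b)$ gives
$$\frac{H_N^\epsilon F}F=4k^2E_N+U,\qquad U=\sum_{a<b<c}\Big[k^2(1+S_{ab}S_{bc}+S_{bc}S_{ca}+S_{ca}S_{ab})+W\Big],$$
where $S_{ab}=S(x_a-x_b)$ and $W$ has the same arguments as in $H_N^\epsilon$.

For an ordered triple with gaps $p,p'$, the coefficient of $k^2$ is
$$t(p)t(p')+t(p+p')\big(2-t(p)-t(p')\big).$$
It is bounded and vanishes for $p+p'>C\epsilon$. In its integral over $p,p'>0$, the terms quadratic in $t$ cancel. What remains is
$$2\int_0^\infty p\,t(p)\,dp=\epsilon^2\int x^2v+O(\epsilon^3).$$
Each summand of $U$ therefore has integral $\gamma\epsilon^2+O(\epsilon^3)$ over its two gaps.

Now dilate lengths by $2k$, so that $k$ becomes $\frac12$. This preserves the last integral. Then $F=\sqrt\rho\,\Phi$, where $\rho=\prod_{a<b}\phi(x_a-x_b)^2$. Write the wave function as $\sqrt\rho\,u=F\cdot(u/\Phi)$ and integrate by parts. Using $\nabla\ln\Phi\cdot\nabla=-\partial$ and $\frac12|\nabla\ln\Phi|^2=-E_N$, we find
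$$h(u)=\int\rho\,\Big[\tfrac12|\nabla u|^2+\tfrac12\partial(u^2)+Uu^2\Big],\qquad m(u)=\int\rho\,u^2.\tag{B.1}$$

### 2. Properties (P1)–(P4)

The function $\rho-1$ is $O(\epsilon)$ and is supported where some gap is $O(\epsilon)$. The function $U$ is bounded and is supported where two consecutive gaps are $O(\epsilon)$. We also have the trace estimate
$$\int_{z_j\le C\epsilon}u^2\le C\epsilon\|u\|_1^2,$$
together with its local version. These facts give (P1). Property (P2) holds because $\Gamma_g$ is $\Gamma_g^0$ with the weight $\rho$ inserted.

Take $\tilde\varphi=\varphi$, $\tilde\psi=\psi$, $\tilde E=E_n$, and
$$K(f,u)=\int(\rho-1)\,e(f,u)+\int\rho Ufu,\qquad e(f,u)=\tfrac12\nabla f\cdot\nabla u+\tfrac12\partial(fu)-E_nfu .$$
On each cube $Q$, the $L^2$ norms of $\rho-1$ and $U$ are $O(\epsilon^{3/2})$ and $O(\epsilon)$. The Cauchy–Schwarz inequality and the trace estimate give (P3).

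For (P4), the $U$ term yields the stated main terms. Triples that are not consecutive occupy local volume $O(\epsilon^3)$ and belong to the error. It remains to show that the term with $\rho-1$ is negligible.

For the cluster, $e(\varphi,\varphi)=0$ pointwise. For $\psi$, that term equals
$$\int_0^\infty(\phi^2-1)\,dx\ \sum_j\int_{z_j=0}e(\psi,\zeta\psi)+O(R^n\epsilon^3).$$
The density $e$ has constant coefficients. By Lemma 1 and (7),
$$\sum_j\int_{z_j=0}e(\psi,\zeta\psi)=-q_0(\partial\psi,\zeta\psi)-q_0\big(\psi,\partial(\zeta\psi)\big)=-\Gamma_\zeta^0(\psi,\partial\psi)=O(e^{-cR}).$$
This proves Lemma 3 in case (F).

## Appendix C: Bosons on the lattice

### 1. Interpolation

Normalize $m(u)=\frac{\epsilon^n}{N!}\sum u^2$, where the sum runs over all configurations modulo translation, and put $h(u)=m(u,H_N^\epsilon u)$.

The hyperplanes $x_a-x_b\in\epsilon\mathbb Z$ cut the relative configuration space into simplices. Each simplex lies in one sector and has exactly one edge in each of the $N$ coordinate directions. Let $\mathcal I$ denote linear interpolation on these simplices. The interpolant of a function of $\xi_\pm$ is again a function of $\xi_\pm$, because the triangulation refines that of the $n$-particle problem.

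For $u\in\mathcal V$, the derivative $\partial u/\partial x_a$ on a simplex is the difference quotient along its $a$-th edge. The kinetic terms of $h$ and $h_0$ therefore agree exactly. The norm and the interaction are obtained from their continuum versions by replacing $u^2$ with $\mathcal I(u^2)$.

We have $|\mathcal I(u^2)-u^2|\le C\epsilon^2|\nabla u|^2$. Since $\nabla u$ is piecewise constant, its square integral over a wall is at most $C\epsilon^{-1}\|u\|_1^2$. This gives (P1).

With primes marking the second endpoint of an edge,
$$\Gamma_g(f,u)=\frac{\epsilon^n}{2N!}\sum_{\rm edges}\frac{g'-g}\epsilon\,\frac{fu'-uf'}\epsilon,\qquad\Gamma_g(f,gf)=\frac{\epsilon^n}{2N!}\sum_{\rm edges}ff'\,\Big(\frac{g'-g}\epsilon\Big)^2 .$$
Distribute these sums over the simplices. On a simplex, $f$, $u$ and $\nabla g$ vary by at most $C\epsilon|\nabla f|$, $C\epsilon|\nabla u|$ and $C\epsilon[g]$. This gives (P2).

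### 2. Lattice Bethe functions

We use the lattice Bethe functions, which are known to fail only at sites with three or more particles [16]. In the sector,
$$\varphi^{[l]}=(n-1)!\,\exp\Big(-\sum_{a<l}s_ax_a-\sum_{a>l}s_{a-1}x_a\Big).$$
Define $k_a$ by $\sinh\epsilon k_a=\epsilon s_a$, so that $k_a=s_a+O(\epsilon^2)$ and $\sum_{a\le n}k_a=0$. Obtain $\tilde\varphi$ and $\tilde\psi$ by replacing $s_a$ with $k_a$ in these exponents, keeping the coefficients in (A.3).

Each term then satisfies the free lattice equation with
$$\tilde E=-\epsilon^{-2}\sum_{a\le n}(\cosh\epsilon k_a-1).$$
This includes the last term of (A.3), because $\varphi^{[N/2]}$ does not depend on $x_{N/2}$ or $x_{N/2+1}$.

Let $D_a$ be the central difference quotient. It acts on each term of $\tilde\psi$ with the same coefficients as $\partial/\partial x_a$ does on the corresponding term of $\psi$. Also $\varphi^{[l+1]}/\varphi^{[l]}=e^{s_lz_l}$, and $k_l=0$ exactly when $s_l=0$. So the same exponentials coincide on a wall in both problems. The continuum boundary condition therefore transfers, and reads
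$$(D_{j+1}-D_j+1)\,f=0\quad\text{on }x_j=x_{j+1},\qquad f=\tilde\psi\text{ or }\tilde\varphi.\tag{C.1}$$

At a lattice point of the sector, consider a maximal block $x_i=\dots=x_{i'}$ of $M$ particles. For a symmetric function, all $M$ upward hops equal that of particle $i'$, and all downward hops equal that of particle $i$.

Write the shifts as $1\pm\epsilon D_a+\frac12\epsilon^2\Delta_a$. By (C.1), the first-order terms cancel the interaction $-\epsilon^{-1}\binom M2$. What remains is
$$(H^\epsilon-\tilde E)f=\hat Kf,\qquad\hat K=-\frac12\sum_{\rm blocks}\Big[\frac M2(\Delta_i+\Delta_{i'})-\sum_{a=i}^{i'}\Delta_a\Big].\tag{C.2}$$
Blocks with $M\le2$ contribute nothing.

Put $K(f,u)=m(\hat Kf,u)$. In each cube $Q$, the points with a triple coincidence have total weight $O(\epsilon^2)$. They lie on the walls, which carry at most $C\epsilon\|u\|_{H^1(Q\cap\mathcal C)}^2$ of $m(u)$. The Cauchy–Schwarz inequality gives (P3).

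Write $\partial_a=\partial/\partial x_a$. On $x_j=x_{j+1}$ we have $(\partial_j-\partial_{j+1})\psi=\psi$, and this identity may be differentiated along the wall. On a triple coincidence it follows that
$$(\partial_j^2-2\partial_{j+1}^2+\partial_{j+2}^2)\psi=(\partial_j+\partial_{j+1})\psi-(\partial_{j+1}+\partial_{j+2})\psi=2\psi .$$
Thus $\hat K\tilde\psi=-\frac12\psi+O(\epsilon^2)$ at points with one triple and no other coincidence. Such a point of the sector has weight $\epsilon^n/6$. Points with further coincidences have local weight $O(\epsilon^3)$.

The same calculation applies to $\tilde\varphi$. Replacing the Riemann sums by integrals gives (P4) with $\gamma=-\frac1{12}$. This completes the proof of Lemma 3.

### 3. Three particles at any coupling

For $N=3$ the effect can be checked without taking $\epsilon$ small. Here $\tilde E=\Sigma$ exactly, and
$$\tilde\psi=e^{-kz_1}+e^{-kz_2}-3e^{-k(z_1+z_2)},\qquad\sinh\epsilon k=\epsilon/2 .$$
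We have $\tilde\psi(0)=-1$, and (C.2) gives $\hat K\tilde\psi(0)=4\epsilon^{-2}(\cosh\epsilon k-1)>0$. So $\tilde\psi$ is an exact null solution of the form $q_1(u)=q(u)+c_1u(0)^2$, for some $c_1>0$.

The negative part of $\tilde\psi$ has finite support. It satisfies $q_1\le0$, because the hopping terms are negative. It is not itself a null solution, as one sees at a site adjacent to its support. Hence $q_1(u_1)<0$ for some finitely supported $u_1$. Then
$$q(su_1+t\tilde\psi)=s^2q_1(u_1)-c_1\big(su_1(0)-t\big)^2$$
is negative definite in $(s,t)$. This persists after $\tilde\psi$ is cut off slowly enough.

For every $\epsilon>0$, the spectral subspace below $\Sigma$ therefore has dimension at least two. At zero quasi-momentum the excited trimer does not disappear at the finite coupling reported in [12].

## References

1. J. B. McGuire, J. Math. Phys. **5**, 622 (1964).
2. M. Kardar, Nucl. Phys. B **290**, 582 (1987).
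3. V. Dotsenko, *Replica Bethe ansatz derivation of the Tracy–Widom distribution of the free energy fluctuations in one-dimensional directed polymers*, arXiv:1004.4455.
4. P. Calabrese, P. Le Doussal and A. Rosso, Europhys. Lett. **90**, 20002 (2010).
5. G. J. Heckman and E. M. Opdam, Ann. of Math. **145**, 139 (1997).
6. S. Prolhac and H. Spohn, *The propagator of the attractive delta-Bose gas in one dimension*, arXiv:1109.3404.
7. M. Griesemer, M. Hofacker and U. Linden, *From short-range to contact interactions in the 1d Bose gas*, arXiv:1908.05705.
8. M. Klaus and B. Simon, Commun. Math. Phys. **78**, 153 (1980).
9. Y. Nishida, *Universal bound states of one-dimensional bosons with two- and three-body attractions*, arXiv:1803.06759.
10. G. Guijarro, A. Pricoupenko, G. E. Astrakharchik, J. Boronat and D. S. Petrov, *One-dimensional three-boson problem with two- and three-body interactions*, arXiv:1803.08603.
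11. M. Valiente, *Three-body repulsive forces among identical bosons in one dimension*, arXiv:1902.01643.
12. M. Valiente, D. Petrosyan and A. Saenz, *Three-body bound states in a lattice*, arXiv:0907.3111; see also *Exotic few-body bound states in a lattice*, arXiv:1002.2778.
13. T. Tanaka and Y. Nishida, *Resonant two-cluster scattering in a quasi-one-dimensional Bose gas*, arXiv:2603.28250.
14. Yu. S. Kivshar, D. E. Pelinovsky, T. Cretegny and M. Peyrard, Phys. Rev. Lett. **80**, 5032 (1998).
15. B. Simon, Ann. Phys. **97**, 279 (1976).
16. T. C. Choy and F. D. M. Haldane, Phys. Lett. A **90**, 83 (1982).
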